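# The Gaussian I-projection under heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance matrix subject to linear equalities or inequalities can be estimated by I-projecting the fitted normal distribution onto the constraints. We ask what a heavy-tailed sample is worth to this normal-theory estimator. For centered elliptical data and constraints forming a convex cone, the answer is an effective sample size $N$ determined by leverages. We assume $N\ge\varepsilon p$, where $p$ is the dimension. This needs no moments: it holds for every fixed scale mixture of normals when $p/n$ has a limit in $(0,1)$. In linear models of dimension $d=o(N)$, and in sparse, well-conditioned covariance graph models, the asymptotic risk for the shape matrix is $(d-1)/(2N)$ as $p\to\infty$. The effective size for normal maximum likelihood exceeds $N$ by at most $p$, and can be far smaller. For $t$ data with $\nu<2$ degrees of freedom and $n/p\to\infty$, we find $N\sim\nu p/(2-\nu)$, whereas no root of the normal likelihood equations is consistent in a linear model of fixed dimension. We also give finite-sample bounds for cones of small Gaussian width, including that of nonnegative covariances decreasing away from the diagonal.

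*AMS subject classifications:* 62H12, 62F30, 62F35, 60B20

*Keywords:* Covariance structure analysis; Dual maximum likelihood; Effective sample size; Elliptical distribution; I-projection; Leverage

## 1. Introduction and preliminaries

Consider $n>p\ge3$ observations
$$x_i=s_i^{1/2}\Sigma^{1/2}y_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\Sigma$ is positive definite, the $y_i$ are independent and uniform on the unit sphere of $\mathbb R^p$, and the squared radii $s_i>0$ are arbitrary. We treat the $s_i$ as fixed. Conditioning then covers every centered elliptical distribution without an atom at zero. Let $S=n^{-1}\sum x_ix_i'$.

Suppose $\Sigma$ is known to lie in a closed convex cone $\mathcal C$ of symmetric matrices. The I-divergence between centered normal distributions with covariances $A$ and $B$ is
$$I(A|B)=\tfrac12\{\operatorname{tr}(B^{-1}A)-\log\det(B^{-1}A)-p\}.$$
The *I-projection estimator* $\hat\Sigma$ is the unique minimizer of $I(T|S)$ over positive definite $T\in\mathcal C$. Since (1.1) identifies $\Sigma$ only up to scale, we use the loss
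$$\ell(T)=\min_{c>0}I(\Sigma|cT)=\frac p2\log\frac{\operatorname{tr}(T^{-1}\Sigma)}p-\frac12\log\det(T^{-1}\Sigma).\tag{1.2}$$

Bhattacharya [2] developed this estimator for linear inequality constraints, such as covariances that decrease with the time lag. He regarded it as a method for normal data and proposed an empirical entropy method for other data. Yet in his simulations, with $p=4$, the I-projection stayed close to the best method under $t$ and lognormal sampling, while the normal maximum likelihood estimator (MLE) fell behind. This raises a question: how much does the I-projection depend on normality?

The existing theory does not answer it. The estimator, also called the dual MLE, is first-order equivalent to the MLE for fixed $p$ [4,8,17]; see [11] for inequality constraints. For elliptical data with four moments and fixed $p$, both pay the same kurtosis penalty [13]. Zwiernik [22] gave finite-sample bounds for a family of related estimators, for normal data and models of dimension small relative to $n$. For heavy tails, the usual course is to discard the radii and use Tyler's estimator [10,20] or a constrained version of it [16].

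We show that the unmodified I-projection becomes robust when $p$ is large. It uses the data only through $S^{-1}$. A huge observation dominates $S$, but it removes just one direction from $S^{-1}$, and the constraints restore that direction. To quantify this, define $\tau>0$ and $h_i\in(0,1)$ by
$$h_i=\frac{\tau s_i}{1+\tau s_i},\qquad\sum_{i=1}^nh_i=p,\tag{1.3}$$
and put
$$N=\frac{(\sum h_i)^2}{\sum h_i^2}-p,\qquad N_0=\frac{(\sum s_i)^2}{\sum s_i^2},\qquad N_*=\min\Big\{N,\frac p{\max_ih_i^2}\Big\}.\tag{1.4}$$
The $h_i$ approximate the leverages of the observations. Both ratios of sums have the form of Kish's effective sample size [9]. Our one assumption on the radii is that, for a fixed $\varepsilon>0$,
$$N\ge\varepsilon p.\tag{A}$$
It implies $N_*\ge\min(\varepsilon,1)p$.

In Section 2 we show that $N$ measures the dispersion of $S^{-1}$ and can be estimated from the data. Under (A), Section 3 derives the asymptotic risk $(d-1)/(2N)$ for linear models whose dimension $d$, or whose number of parameters per variable, is not too large. Section 4 gives finite-sample bounds for cones. Section 5 shows that $N_0$ plays the role of $N$ for consistent roots of the likelihood equations when $d^2=o(N_0)$, and evaluates both sizes. In particular, for the I-projection a Cauchy sample with $n/p\to\infty$ is worth $p$ normal observations. For the MLE it is worth a bounded number.

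The closest random matrix results are those of El Karoui [5,6]. He found the limits of quadratic forms in $S^{-1}$ and $S^{-1}\Sigma S^{-1}$ for elliptical data, with $p/n$ tending to a positive limit and under conditions on the radii. In that regime, (1.3) and the limit in Theorem 2.2(ii) are forms of the Marčenko–Pastur equation [14]. We need relative accuracy for all radii satisfying (A) and all $n$, and prove this directly.

We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|\cdot\|_F$ for the associated norm, $\|\cdot\|$ for the operator norm, and $\Pi$ for projection in $\|\cdot\|_F$. With $G$ a standard normal element of the space of symmetric matrices, the Gaussian width of a set $\mathcal A$ is $w(\mathcal A)=\mathbb E\sup_{A\in\mathcal A}\langle A,G\rangle$. Positive constants $c,C$ depend at most on $\varepsilon$.

Limits are taken as $p\to\infty$, and everything else may vary with $p$. An estimator $T$ has *asymptotic risk* $r_p$ if
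$$\lim_{b\to\infty}\limsup_{p\to\infty}\big|\mathbb E\min\{\ell(T)/r_p,b\}-1\big|=0.$$
For random radii, the hypotheses of our limit theorems need only hold in probability, as one sees by passing to subsequences.

We use the following known results, taken from [12, Chapter 5], [21, Section 8.6] and [7,18], respectively.

**Theorem 1.1.** (i) *Let $O$ be Haar distributed on $SO(p)$, and let $f$ be $L$-Lipschitz in $\|\cdot\|_F$. Then $\operatorname{Var}f(O)\le Cp^{-1}\mathbb E|\nabla f(O)|^2$ and $\mathbb P(|f-\mathbb Ef|>tL/\sqrt p)\le2e^{-ct^2}$.*

(ii) *If a centered process $(\xi_A)_{A\in\mathcal A}$ satisfies $\mathbb P(|\xi_A-\xi_B|>tb\|A-B\|_F)\le2e^{-t^2}$ for all $A,B$ and $t>0$, then $\mathbb E\sup_A\xi_A\le Cb\,w(\mathcal A)$.*

(iii) *Let $Z\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $\tilde g\in\mathbb R^p$ have independent standard normal entries. For compact $\mathcal W\subset\mathbb R^n$,*
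$$\mathbb P\Big(\min_{|u|=1}\max_{z\in\mathcal W}z'Zu<x\Big)\le2\,\mathbb P\Big(\max_{z\in\mathcal W}\{g'z-|z||\tilde g|\}\le x\Big).$$

## 2. Effective sample size

We first compare the two sizes in (1.4).

**Lemma 2.1.** *For all radii, $N_0-p\le N\le n-p$. Both bounds are attained when the radii are equal.*

**Proof.** The upper bound is the Cauchy–Schwarz inequality. Let $\bar s_i=s_i/\sum s_j$ and $\bar h_i=h_i/p$. Since $h_i/s_i$ decreases with $s_i$, the differences $\bar s_i-\bar h_i$ change sign at most once as $s_i$ increases, from negative to positive. They sum to zero, and $\bar s_i+\bar h_i$ increases with $s_i$. Hence $\sum(\bar s_i^2-\bar h_i^2)\ge0$, which is the lower bound. Equal radii give $N=n-p$ and $N_0=n$. □

The transformation $x\mapsto\Sigma^{-1/2}x$ preserves the loss and replaces $\mathcal C$ by $\mathcal C_0=\Sigma^{-1/2}\mathcal C\Sigma^{-1/2}$, which contains $I_p$. After this transformation, $\hat\Sigma$ is a multiple of
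$$\hat T=\arg\min_{T\in\mathcal C_0,\,T\succ0}\{\operatorname{tr}(KT)-\log\det T\},\qquad K=\frac{p\,\Sigma^{1/2}S^{-1}\Sigma^{1/2}}{\operatorname{tr}(\Sigma S^{-1})}.\tag{2.1}$$
We work in these coordinates unless stated otherwise. The next theorem, proved in the Appendix, describes the spectrum of $K$.

**Theorem 2.2.** *Assume* (A).

(i) *With probability at least $1-Ce^{-cp}$, $\|K-I_p\|\le C(p/N_*)^{1/2}$.*

(ii) *$N\|K-I_p\|_F^2/p^2\to1$ in probability.*

(iii) *Let $\hat h_i=x_i'S^{-1}x_i/n$ and $\hat N=p^2/\sum\hat h_i^2-p$. Then $\hat N/N\to1$ in probability.*

The law of $K$ is invariant under rotations. Thus, given its spectrum, $I_p-K$ has the form treated in the following lemma.

**Lemma 2.3.** *Let $X=O\Lambda O'$, where $\Lambda$ is a fixed diagonal matrix of trace zero and $O$ is Haar distributed on $SO(p)$. Put $D_p=p(p+1)/2-1$.*

(i) *For symmetric $A$ of trace zero,*
$$\mathbb E\langle A,X\rangle^2=\|A\|_F^2\|\Lambda\|_F^2/D_p,\qquad\mathbb E\langle A,X\rangle^4\le C(\mathbb E\langle A,X\rangle^2)^2.$$

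(ii) *If $\|A\|_F\le r$ on $\mathcal A$ and $t\ge1$, then with probability at least $1-2e^{-t^2}$,*
$$\sup_{A\in\mathcal A}\langle A,X\rangle\le C\|\Lambda\|\{w(\mathcal A)+rt\}/\sqrt p.$$

**Proof.** (i) Rotations act irreducibly on the symmetric matrices of trace zero. The invariant quadratic form $\mathbb E\langle A,X\rangle^2$ is therefore a multiple of $\|A\|_F^2$. Summing over an orthonormal basis identifies the multiple.

The function $F=\langle A,X\rangle$ of $O$ has $|\nabla F|\le2\|AX\|_F$. If $(\alpha_j,u_j)$ are the eigenpairs of $A$, then $\|AX\|_F^2=\sum_{j,k}\alpha_j^2\lambda_k^2(u_j'Oe_k)^2$. By Minkowski's inequality, its $L^2$ norm is at most $\sqrt3\|A\|_F^2\|\Lambda\|_F^2/p$. Applying Theorem 1.1(i) to $F^2$ and then Cauchy–Schwarz gives
$$\mathbb EF^4\le(\mathbb EF^2)^2+C(\mathbb EF^4)^{1/2}\,\mathbb EF^2,$$
which implies the fourth moment bound.

(ii) The function $\langle A-B,X\rangle$ of $O$ has mean zero and is $2\|\Lambda\|\|A-B\|_F$-Lipschitz. Parts (i) and (ii) of Theorem 1.1 bound the mean of the supremum. The supremum is $2r\|\Lambda\|$-Lipschitz, so it concentrates as stated. □

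Under (A), Theorem 2.2(i) and Lemma 2.3(ii) give
$$\sup_{A\in\mathcal A}\langle A,I_p-K\rangle\le C\,\frac{w(\mathcal A)+rt}{\sqrt{N_*}}\tag{2.2}$$
with probability at least $1-2e^{-t^2}-Ce^{-cp}$.

## 3. Linear covariance models

We begin with deterministic bounds that hold for any cone. Let $\mathcal T$ be the closure of $\mathcal C_0+\mathbb RI_p$, which is the tangent cone of $\mathcal C_0$ at $I_p$. Put
$$\Theta=\Pi_{\mathcal T}(I_p-K),\qquad\omega=\|\Theta\|_F,\qquad\rho=\|\Theta\|,$$
and let $\mathcal B=\{A\in\mathcal C_0:A\succeq0,\ \operatorname{tr}A=1\}$. Part (iii) below is in the spirit of the argument of Soloff et al. [15] for nonnegative partial correlations.

**Lemma 3.1.** (i) *If $\rho<1$, then $4\ell(\hat\Sigma)\le\omega^2/(1-\rho)$.*

(ii) *If $\rho<1$ and $\mathcal C$ is a linear space, then $|4\ell(\hat\Sigma)-\omega^2|\le\rho\omega^2/(1-\rho)$.*

(iii) *If $\zeta=\sup_{A\in\mathcal B}\langle A,I_p-K\rangle<1$, then $2\ell(\hat\Sigma)\le-p\log(1-\zeta)$.*

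**Proof.** Optimality in (2.1) means that $\langle K-\hat T^{-1},T-\hat T\rangle\ge0$ for all $T\in\mathcal C_0$. The choices $T=0$ and $T=2\hat T$ give $\operatorname{tr}(K\hat T)=p$. The choice $T=\hat T+I_p$ gives $\operatorname{tr}\hat T^{-1}\le p$, with equality for a linear space. By (1.2),
$$2\ell(\hat\Sigma)\le\log\det\hat T=\max_{T\in\mathcal C_0,\,T\succ0}\{\log\det T-\operatorname{tr}T+p+\langle I_p-K,T-I_p\rangle\},\tag{3.1}$$
again with equality for a linear space.

The matrix $I_p-K-\Theta$ belongs to the polar cone of $\mathcal T$. Hence $\langle I_p-K,T-I_p\rangle\le\langle\Theta,T-I_p\rangle$ for $T\in\mathcal C_0$. Also $\operatorname{tr}\Theta=0$, because $\pm I_p\in\mathcal T$. Replacing $I_p-K$ by $\Theta$ and maximizing over all $T\succ0$ bounds (3.1) by
$$-\log\det(I_p-\Theta)\le\frac{\omega^2}{2(1-\rho)}.$$
This proves (i).

For a linear space we may take $T=I_p+\Theta$ in (3.1). It gives the lower bound $\omega^2+\log\det(I_p+\Theta)\ge\omega^2-\omega^2/\{2(1-\rho)\}$, and (ii) follows.

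Finally, $\operatorname{tr}\hat T-p=\langle\hat T,I_p-K\rangle\le\zeta\operatorname{tr}\hat T$. Combining this with $\log\det\hat T\le p\log(\operatorname{tr}\hat T/p)$ proves (iii). □

Now let $\mathcal C$ be a linear space of dimension $d\ge2$. For an orthonormal basis $A_1,\dots,A_d$ of $\mathcal C_0$, put $v=\|\sum A_k^2\|$. This quantity does not depend on the basis, and it measures the number of parameters per variable.

**Theorem 3.2.** *Assume* (A), *and suppose that either $d=o(N)$ or $v\log p=o(N_*)$. Then $\hat\Sigma$ has asymptotic risk*
$$\frac{d-1}{2N}.$$
*If also $dN_*/N\to\infty$, then $2N\ell(\hat\Sigma)/(d-1)\to1$ in probability.*

**Proof.** Choose $A_d=I_p/\sqrt p$, so that $\omega^2=\sum_{k<d}\langle A_k,I_p-K\rangle^2$. Let $\Lambda$ be the spectrum of $I_p-K$. By Lemma 2.3(i) and Theorem 2.2(ii),
$$\mu:=\mathbb E(\omega^2\mid\Lambda)=\frac{(d-1)\|\Lambda\|_F^2}{D_p}=\{1+o_P(1)\}\frac{2(d-1)}N.\tag{3.2}$$
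The ratio $R=\omega^2/\mu$ has mean one. Lemma 2.3(i) and Minkowski's inequality give $\mathbb ER^2\le C$. Therefore
$$1-C/b\le\mathbb E\min(R,b)\le1.\tag{3.3}$$

We claim that $\rho=o_P(1)$. If $d=o(N)$, this follows from $\rho\le\omega$ and (3.2). Otherwise, write $\rho$ as the supremum in (2.2) over
$$\mathcal A=\{\pm\Pi_{\mathcal C_0}(uu'):|u|=1\}.$$
The squared norms of these matrices are $\sum(u'A_ku)^2\le v$. Moreover, $w(\mathcal A)=\mathbb E\|\sum g_kA_k\|\le(2v\log2p)^{1/2}$ for independent standard normal $g_k$ [19, Chapter 4]. So (2.2) proves the claim.

Lemma 3.1(ii) now gives $2N\ell(\hat\Sigma)/(d-1)=\{1+o_P(1)\}R$, and (3.3) proves the first assertion.

As a function of the rotation, $\omega$ is $2\|\Lambda\|$-Lipschitz. Thus $\operatorname{Var}(\omega\mid\Lambda)\le C\|\Lambda\|^2/p=O_P(1/N_*)$. If $dN_*/N\to\infty$, this is $o_P(\mu)$, and so $R\to1$ in probability. □

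The second alternative in Theorem 3.2 permits many more parameters than observations.

**Example 3.3.** In a covariance graph model [3], the variances are free and $\sigma_{ij}=0$ unless $ij$ is an edge of a given graph. Let $k$ be the maximum degree and $\kappa$ the condition number of $\Sigma$. The usual orthonormal basis $(B_j)$ of $\mathcal C$ has $\|\sum B_j^2\|=1+k/2$. The Gram matrix of the $\Sigma^{-1/2}B_j\Sigma^{-1/2}$ has eigenvalues at least $\|\Sigma\|^{-2}$. Hence, for $|u|=1$,
$$\sum_j|A_ju|^2\le\|\Sigma\|^2\sum_j|\Sigma^{-1/2}B_j\Sigma^{-1/2}u|^2\le\kappa^2(1+k/2).$$
Under (A), Theorem 3.2 therefore applies whenever $\kappa$ is bounded and $k=o(p/\log p)$.

## 4. Inequality constraints

For a general cone we use two measures of size. One is the statistical dimension $\delta=\mathbb E\|\Pi_{\mathcal T}G\|_F^2$ of the tangent cone [1]. The other is $\Gamma=w(\mathcal B)$, which remains useful when the inequalities are strict at $\Sigma$.

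**Theorem 4.1.** *Assume* (A) *and let $t\ge1$. Each of the following bounds holds with probability at least $1-2e^{-t^2}-Ce^{-cp}$.*

(i) *If $\delta+t^2\le cN_*$, then $\ell(\hat\Sigma)\le C(\delta+t^2)/N_*$.*

(ii) *If $\Gamma+t\le c\sqrt{N_*}$, then $\ell(\hat\Sigma)/p\le C(\Gamma+t)/\sqrt{N_*}$.*

**Proof.** The intersection of $\mathcal T$ with the unit ball has width at most $\sqrt\delta$, and the supremum in (2.2) over this set is $\omega$. Hence $\rho\le\omega\le C(\sqrt\delta+t)/\sqrt{N_*}\le1/2$, and Lemma 3.1(i) applies. For (ii), use (2.2) with $\mathcal A=\mathcal B$ and $r=1$, followed by Lemma 3.1(iii). □

We apply this to the longitudinal model of [2], in which variances are free and covariances are nonnegative and decrease away from the diagonal:
$$\mathcal C=\{T:\ t_{ij}\ge t_{kl}\ge0\ \text{ whenever }k\le i<j\le l\}.\tag{4.1}$$
This cone has full dimension $p(p+1)/2$.

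**Theorem 4.2.** *Assume* (A), *and let $\Sigma$ belong to (4.1) and have condition number $\kappa$. If $\kappa(\log p)^{3/2}\le c\sqrt{N_*}$, then with probability at least $1-C/p$,*
$$\ell(\hat\Sigma)/p\le C\kappa(\log p)^{3/2}/\sqrt{N_*}.$$

**Proof.** We use the original coordinates. Let $\mathcal B_1=\{T\in\mathcal C:T\succeq0,\ \operatorname{tr}T\le1\}$. The set $\mathcal B$ is contained in the image of $\|\Sigma\|\mathcal B_1$ under $T\mapsto\Sigma^{-1/2}T\Sigma^{-1/2}$, a map with Lipschitz constant $\|\Sigma^{-1}\|$. The Sudakov–Fernique inequality gives $\Gamma\le\kappa w(\mathcal B_1)$. By Theorem 4.1(ii) with $t^2=\log p$, it suffices to show that $w(\mathcal B_1)\le C(\log p)^{3/2}$.

The diagonal contributes at most $\mathbb E\max|G_{ii}|\le C\sqrt{\log p}$. For $T\in\mathcal B_1$ and $x>0$, let
$$U_x=\{(i,j):i<j,\ t_{ij}>x\},\qquad J_x=\{i:t_{i,i+1}>x\}.$$
Since $T\succeq0$, we have $\int_0^\infty|J_x|\,dx=\sum t_{i,i+1}\le1$.

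Partition $U_x$ into maximal dyadic squares. Index the squares of side $b$ by pairs $\alpha<\beta$ of dyadic intervals of length $b$, numbered consecutively. Suppose $\beta-\alpha\ge3$ and the square $(\alpha-1,\beta+1)$ lies in $U_x$. By monotonicity, all eight neighbors of $(\alpha,\beta)$ lie in $U_x$. So does its dyadic parent, and $(\alpha,\beta)$ is not maximal.

Each value of $\alpha+\beta$ thus accounts for at most two maximal squares of side $b$: the outermost one contained in $U_x$, and one with $\beta-\alpha\le2$. Also, if $(\alpha,\beta)$ lies in $U_x$, then the interval numbered $\lfloor(\alpha+\beta)/2\rfloor$ lies in $J_x$. There are therefore at most $4|J_x|/b$ maximal squares of side $b$.

Let $\Xi$ be the maximum of $b^{-1}|\sum_{(i,j)\in Q}G_{ij}|$ over all $b$ and all dyadic squares $Q$ of side $b$ above the diagonal. Then $\mathbb E\Xi\le C\sqrt{\log p}$, and
$$\sum_{i<j}G_{ij}t_{ij}=\int_0^\infty\sum_{(i,j)\in U_x}G_{ij}\,dx\le4\Xi(1+\log_2p).$$
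Taking the supremum over $T$ and then expectations completes the proof. □

**Remark 4.3.** For bounded $\kappa$, the loss per variable in Theorem 4.2 tends to zero under (A) alone. The constraints are responsible for this. Indeed, $2\ell(S)=-\log\det K\ge c\|K-I_p\|_F^2$ when $\|K\|\le C$. By Theorem 2.2, $\ell(S)/p$ stays bounded away from zero when $N$ is of order $p$.

## 5. Comparisons and examples

### 5.1. Maximum likelihood

Let $\mathcal C$ be a linear space of dimension $d\ge2$. The normal likelihood equations are
$$\operatorname{tr}\{AT^{-1}(S-T)T^{-1}\}=0\qquad\text{for all }A\in\mathcal C.$$
They may have several positive definite roots in $\mathcal C$. We call a measurable choice of root $\tilde\Sigma$ *consistent* if $\ell(\tilde\Sigma)\to0$ in probability.

**Theorem 5.1.** (i) *If $d^2=o(N_0)$, every consistent root has asymptotic risk $(d-1)/(2N_0)$.*

(ii) *If $d$ and $N_0$ are bounded, no root is consistent. For random radii, it suffices that $N_0=O_P(1)$.*

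**Proof.** Take $\Sigma=I_p$ and rescale so that $S=I_p+X$ with $\operatorname{tr}X=0$. The law of $X$ is invariant under rotations. By Lemma A.1 in the Appendix, $\mathbb E\|X\|_F^2\le p^2/N_0$ and $N_0\|X\|_F^2/p^2\to1$ in probability. Put
$$\omega_0=\|\Pi_{\mathcal C_0}X\|_F,\qquad\beta^2=\sum_{k,l}\{\operatorname{tr}(A_kXA_l)\}^2.$$
Lemma 2.3(i) gives $\mathbb E\omega_0^2\le Cd/N_0$ and $\mathbb E\beta^2\le Cd^2/N_0$. Both $\omega_0$ and $\beta$ are thus $O_P(1)$ under either hypothesis. For $A,B\in\mathcal C_0$,
$$|\operatorname{tr}(AXB)|\le\beta\|A\|_F\|B\|_F,\qquad\|AS^{1/2}\|_F^2\le(1+\beta)\|A\|_F^2.\tag{5.1}$$

Write a consistent root as $b(I_p+\Delta)$, with $b>0$ and $\operatorname{tr}\Delta=0$. Let $e=\|\Delta\|_F$ and $Q=(I_p+\Delta)^{-1}$. By (1.2), $e=o_P(1)$ and $4\ell(\tilde\Sigma)=\{1+o_P(1)\}e^2$. The likelihood equations become
$$\operatorname{tr}(AQSQ)=b\operatorname{tr}(AQ),\qquad A\in\mathcal C_0.$$
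The choice $A=I_p+\Delta$ gives $pb=\operatorname{tr}(SQ)=p+O(\omega_0e+(1+\beta)e^2)$, so $b\to1$ in probability.

Next, use the identity
$$QSQ=S-\Delta S-S\Delta+Q\Delta^2S+S\Delta^2Q+Q\Delta S\Delta Q.$$
By (5.1), uniformly over $A\in\mathcal C_0$ of trace zero and unit norm,
$$\operatorname{tr}(AQSQ)=\langle A,X-2\Delta\rangle+O(\beta e+(1+\beta)e^2),\qquad\operatorname{tr}(AQ)=-\langle A,\Delta\rangle+O(e^2).$$
Consequently,
$$\|\Pi_{\mathcal C_0}X-\Delta\|_F=\{O(\beta)+o_P(1)\}e.\tag{5.2}$$

In case (i), $\beta=o_P(1)$, so $e=\{1+o_P(1)\}\omega_0$. The calculations (3.2) and (3.3), with $X$ in place of $I_p-K$, finish the proof.

In case (ii), (5.2) gives $\omega_0=o_P(1)$. But the same moment calculations and the Paley–Zygmund inequality give $\mathbb P(\omega_0^2\ge c/N_0)\ge c$ for large $p$. This is a contradiction. □

Where both risk formulas apply, Lemma 2.1 says that the I-projection loses at most $p$ effective observations to the MLE. We now show how much it can gain.

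### 5.2. Scale mixtures of normals

Let $x_i=\xi_i^{1/2}\Sigma^{1/2}z_i$. Here the $z_i$ are independent standard normal vectors, and the $\xi_i$ are independent copies, independent of the $z_i$, of a variable $\xi>0$ whose law is fixed. The multivariate $t_\nu$ distribution has $\xi=\nu/\chi^2_\nu$. Write $\phi(x)=x/(1+x)$.

**Theorem 5.2.** *The following hold in probability. In each case,* (A) *holds for some $\varepsilon>0$ with probability tending to one.*

(i) *Suppose $p/n\to\gamma\in(0,1)$, and let $\theta$ solve $\mathbb E\phi(\theta\xi)=\gamma$. For every law of $\xi$,*
$$N/n\to e(\gamma):=\frac{\gamma^2}{\mathbb E\phi^2(\theta\xi)}-\gamma>0.$$
*The limit of $N_0/n$ is $(\mathbb E\xi)^2/\mathbb E\xi^2$ if $\mathbb E\xi^2<\infty$, and zero otherwise.*

(ii) *For $t_\nu$ data with $\nu<2$ and $n/p\to\infty$, we have $N/p\to\nu/(2-\nu)$ and $N_0=O_P(1)$.*

(iii) *For $t_\nu$ data with $2<\nu<4$ and $n^{1-2/\nu}\ll p\ll n$, the size $N$ is of order $p(n/p)^{\nu/2-1}$ and $N_0$ is of order $n^{2-4/\nu}$. In particular, $N/N_0\to\infty$.*

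**Proof.** Up to a common factor, $s_i=\xi_i\chi_i$, where $\chi_i=|z_i|^2/p\to1$ in $L^2$. The ratio $\phi(\chi x)/\phi(x)$ lies between $1$ and $\chi$. Hence $\mathbb E\phi^k(\theta s_1)\sim\mathbb E\phi^k(\theta\xi)$ for $k=1,2$, uniformly in $\theta$.

Let $\theta_p$ solve $n\mathbb E\phi(\theta_p\xi)=p$, and put $a_p=n\mathbb E\phi^2(\theta_p\xi)/p$. In case (i), $a_p$ has a limit in $(0,1)$. For $t_\nu$ data, $\mathbb P(\xi>x)\sim c_\nu x^{-\alpha}$ with $\alpha=\nu/2$. Therefore, for $k>\alpha$,
$$\mathbb E\phi^k(\theta\xi)\sim c_\nu\alpha B(k-\alpha,\alpha)\theta^\alpha\qquad(\theta\to0),$$
where $B$ is the beta function. In case (ii), this gives $a_p\to1-\alpha$. In case (iii), $\theta_p\sim p/(n\mathbb E\xi)$, so $a_p$ is of order $(p/n)^{\alpha-1}$.

In all three cases, $\limsup a_p<1$ and $pa_p\to\infty$. Since $x\phi'(x)=\phi(x)\{1-\phi(x)\}$, multiplying $\theta_p$ by $1\pm\eta$ changes $n\mathbb E\phi(\theta_p\xi)$ by an amount of order $\eta p$. Chebyshev's inequality now yields $\tau/\theta_p\to1$ and $\sum h_i^2\sim pa_p$. Thus $N\sim p(1-a_p)/a_p$, as required.

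By Markov's inequality given the $\xi_i$, we have $\sum s_i^k\sim\sum\xi_i^k$ for $k=1,2$. If $\mathbb E\xi^2<\infty$, the law of large numbers gives the limit of $N_0/n$. Otherwise, use
$$\sum\xi_i\le nb+\Big(\#\{i:\xi_i>b\}\sum\xi_i^2\Big)^{1/2}$$
and let $b\to\infty$. In cases (ii) and (iii), the stable limit theorem shows that $\sum\xi_i^2$ is of order $n^{2/\alpha}$, while $\sum\xi_i$ is of order $n^{1/\alpha}$ and $n$, respectively. □

**Remark 5.3.** The I-projection can also win when fourth moments exist. Let $m_k=\mathbb E\xi^k$, with $m_2<\infty$. As $\theta\to0$,
$$\gamma=\theta m_1-\theta^2m_2\{1+o(1)\},\qquad\mathbb E\phi^2(\theta\xi)=\theta^2\{m_2-\theta u(\theta)\},$$
where $\theta u(\theta)\to0$ and, by monotone convergence, $u(\theta)\to2m_3\le\infty$. Hence
$$\frac1\theta\Big\{\frac{e(\gamma)}{m_1^2/m_2}-1\Big\}\to\frac{2m_3}{m_2}-\frac{3m_2}{m_1}.$$
For $t_\nu$ data the limit is infinite if $4<\nu\le6$, and equals $\nu(10-\nu)/\{(\nu-4)(\nu-6)\}$ if $\nu>6$. So, for small $\gamma>0$, the limit of $N/N_0$ exceeds one when $4<\nu<10$ and is below one when $\nu>10$. The $t_5$ distribution used in [2] is in the first range.

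### 5.3. Example

Let $\mathcal C$ consist of the diagonal matrices, and take multivariate Cauchy data with $n/p\to\infty$. The I-projection is $\operatorname{diag}(1/s^{11},\dots,1/s^{pp})$, where $S^{-1}=(s^{jk})$. Up to a common factor, its entries are the residual variances from regressing each variable on the others. Here $d=p$, $v=1$ and $N\sim p$, so Theorem 3.2 gives
$$\ell(\hat\Sigma)\to\tfrac12\quad\text{in probability}.$$

The MLE is $\operatorname{diag}(S)$, and even $\ell(\operatorname{diag}S)/p$ fails to tend to zero. To see this, take $\Sigma=I_p$ and normalize $\operatorname{tr}S=p$. If the loss per variable tended to zero, exchangeability would give $S_{11}/S_{22}\to1$ in probability. Since $\mathbb ES_{22}=1$, we would have $S_{11}-S_{22}\to0$. But $N_0=O_P(1)$, so Lemmas A.1 and 2.3(i), with the Paley–Zygmund inequality, rule this out.

## 6. Final comments

Under the conditions of Theorems 3.2 and 5.1, the I-projection and the MLE have the same risk formula, with effective sample sizes $N$ and $N_0$. The first weights observations by their leverages, which are bounded, and the second by their squared radii. Under (A), the statistic $\hat N$ of Theorem 2.2 estimates from the data what the sample is worth to the I-projection.

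Our proofs rely on elliptical symmetry and a known center. They do not cover the skewed distributions simulated in [2], and the asymptotic formulas are not assertions about $p=4$. We also make no claim that the I-projection improves on estimators that discard the radii.

## Appendix

Take $\Sigma=I_p$ and rescale the radii so that $\tau=1$. Put $a=\sum h_i^2/p$ and $h_*=\max h_i$. Then $N=p(1-a)/a$, and (A) says that $a\le1-\varepsilon_0$ with $\varepsilon_0=\varepsilon/(1+\varepsilon)$. Write $U_i=y_iy_i'-I_p/p$.

**Lemma A.1.** *Let $t_i\ge0$ be fixed and not all zero, and put $V=\sum t_iU_i$. Then $\mathbb E\|V\|_F^2\le\sum t_i^2$, and $\|V\|_F^2/\sum t_i^2\to1$ in probability. With probability at least $1-2e^{-p}$,*
$$\|V\|\le C\Big\{\Big(\sum t_i^2/p\Big)^{1/2}+\max t_i\Big\}.$$

**Proof.** We have $\|U_i\|_F^2=1-1/p$. For $i<j$, the variables $\langle U_i,U_j\rangle=(y_i'y_j)^2-1/p$ are centered, uncorrelated and of variance at most $3/p^2$. This proves the first two assertions. For a unit vector $u$, the variable $p\,u'U_iu$ is subexponential with a universal constant. Bernstein's inequality and a $1/4$-net of the sphere of size $9^p$ give the last assertion. □

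**Lemma A.2.** *Suppose $0\le t_i\le1$, $p-1\le\sum t_i\le p$ and $\sum t_i^2\le(1-\varepsilon_0)p$. Then $\lambda_{\min}(\sum t_iy_iy_i')\ge c$ with probability at least $1-Ce^{-cp}$.*

**Proof.** Let $D=\operatorname{diag}(t_i)$, and let $Z$ be a standard normal matrix whose rows have directions $y_i$. Apply Theorem 1.1(iii) with $\mathcal W$ the image of the unit ball under $D^{1/2}$. The min–max there is $\lambda_{\min}(Z'DZ)^{1/2}$. The choice $z=Dg/(g'Dg)^{1/2}$ bounds the auxiliary maximum from below by
$$\frac{g'Dg-|\tilde g|(g'D^2g)^{1/2}}{(g'Dg)^{1/2}}.$$
By Bernstein's inequality, this exceeds $c\sqrt p$ except with probability $Ce^{-cp}$. So, for some $c_1>0$, $\lambda_{\min}(Z'DZ/p)\ge c_1$ except with probability $Ce^{-cp}$.

Concavity of $\lambda_{\min}$ gives
$$\mathbb E\{\lambda_{\min}(Z'DZ/p)\mid y_1,\dots,y_n\}\le\lambda_{\min}\Big(\sum t_iy_iy_i'\Big).$$
When the right side is below $c_1/2$, Markov's inequality shows that $\lambda_{\min}(Z'DZ/p)<c_1$ with conditional probability at least $1/2$. The lemma follows. □

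**Proof of Theorem 2.2.** Put
$$M=\sum s_iy_iy_i',\qquad W=M^{-1},\qquad W_i=(M-s_iy_iy_i')^{-1},$$
and let $m=\operatorname{tr}W/p$ and $m_2=\operatorname{tr}W^2/p$. Then $K=W/m$. Since $s_i\ge h_i$, Lemma A.2 provides a constant $C_0$ such that each of the events $\|W\|\le C_0$ and $\|W_i\|\le C_0$ has probability at least $1-Ce^{-cp}$.

*Step 1: the operator norm.* Define $\theta<1$ by $\theta^2=(1-\varepsilon_0)/(1-\varepsilon_0/2)$. At most $(1-\varepsilon_0/2)p$ indices have $h_i>\theta$. The subspace orthogonal to their $y_i$ has dimension $f\ge\varepsilon_0p/2$. The compression of $M$ to it has trace at most $p/(1-\theta)$, because the other indices satisfy $s_i\le h_i/(1-\theta)$. Summing $u'Wu\ge1/(u'Mu)$ over an orthonormal basis of this subspace gives $\operatorname{tr}W\ge f^2(1-\theta)/p$. Thus $m\ge c$, and $\|K\|\le C$ whenever $\|W\|\le C_0$.

If $\sqrt a+h_*$ is below a sufficiently small constant, then $s_i\le2h_i$ and $M=bI_p+\sum s_iU_i$ with $1\le b\le2$. Lemma A.1 then gives $\|K-I_p\|\le C(\sqrt a+h_*)$. Otherwise the same bound follows from $\|K\|\le C$. Since $(\sqrt a+h_*)^2\le4p/N_*$, part (i) is proved.

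*Step 2: the leverages.* Let $q_i=y_i'W_iy_i$ and $\tilde q_i=y_i'W_i^2y_i$. The Sherman–Morrison formula gives
$$\hat h_i=\frac{s_iq_i}{1+s_iq_i},\qquad\sum\hat h_i=p,\qquad pm=\sum s_iy_i'W^2y_i=\sum\frac{s_i\tilde q_i}{(1+s_iq_i)^2}.\tag{A.1}$$

Fix a small $\eta>0$, and call $i$ *bad* if $|q_i-m|>\eta$ or $|\tilde q_i-m_2|>\eta$. For fixed symmetric $A$, we have $\operatorname{Var}(y_i'Ay_i)\le2\|A\|^2/p$. On $\|W_i\|\le C_0$, interlacing gives $|\operatorname{tr}W_i^k-\operatorname{tr}W^k|\le C_0^k$ for $k=1,2$. Hence $\max_i\mathbb P(i\text{ is bad})\to0$, and therefore
$$\sum_{\rm bad}h_i=o_P(p),\qquad\sum_{\rm bad}h_i^2=o_P\Big(\sum h_i^2\Big).$$
On $\|W\|\le C_0$, we have $\hat h_i\le\min(1,C_0s_i)\le Ch_i$ and $s_iy_i'W^2y_i\le C_0\hat h_i$. The bad indices thus contribute $o_P(p)$ to the sums in (A.1), and $o_P(\sum h_i^2)$ to $\sum\hat h_i^2$.

Let $\psi(x)=p^{-1}\sum s_ix/(1+s_ix)$. For the other indices $q_i=m\{1+O(\eta)\}$, so $\sum\hat h_i=p$ implies $\psi(m)=1+O(\eta)+o_P(1)$. Now $\psi(1)=1$ and $\psi'(x)\ge(1-a)/\max(1,x)^2$. As $\eta$ is arbitrary, $m\to1$ in probability.

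With probability tending to one, every index that is not bad therefore has $\hat h_i=h_i\{1+O(\eta)\}$. Consequently $\sum\hat h_i^2/\sum h_i^2\to1$ in probability. Together with $a\le1-\varepsilon_0$, this proves (iii).

Since $\sum s_i/(1+s_i)^2=p(1-a)$, the last identity in (A.1) similarly gives $m_2=(1-a)^{-1}+o_P(1)$. Thus
$$\|K-I_p\|_F^2/p=m_2/m^2-1=\frac a{1-a}+o_P(1).$$
This proves (ii) along subsequences on which $a$ is bounded away from zero.

*Step 3: the case $a\to0$.* Put $r^2=\sum h_i^2=pa$. Below, $o_P(r)$ denotes a matrix whose Frobenius norm is of that order. Let $J=\{i:h_i>a^{1/4}\}$. Then $|J|\le p\sqrt a=o(p)$ and $\sum_Jh_i\le pa^{3/4}=o(p)$. Outside $J$, we have $s_i=h_i\{1+O(a^{1/4})\}$. Hence
$$M_0:=\sum_{i\notin J}s_iy_iy_i'=bI_p+V,\qquad b\to1,\qquad V=\sum_{i\notin J}s_iU_i.$$
Lemma A.1 gives $\|V\|=o_P(1)$, $\|V\|_F=O_P(r)$ and $V=\sum_{i\notin J}h_iU_i+o_P(r)$. Therefore
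$$\|M_0^{-1}-I_p\|=o_P(1),\qquad M_0^{-1}=b^{-1}I_p-\sum_{i\notin J}h_iU_i+o_P(r).\tag{A.2}$$

Let $Y$ have columns $y_i$, $i\in J$, and let $H=\operatorname{diag}(h_i:i\in J)$. The matrix $Y$ is a Gaussian matrix with $o(p)$ columns, each normalized to unit length, so $\|Y'Y-I_{|J|}\|=o_P(1)$. Thus $F=Y'M_0^{-1}Y-I_{|J|}$ has $\|F\|=o_P(1)$. Since $s_i^{-1}+1=h_i^{-1}$, Woodbury's formula gives
$$M_0^{-1}-W=M_0^{-1}YH(I_{|J|}+FH)^{-1}Y'M_0^{-1}=YHY'+o_P(r),$$
where we used $\|H\|\le1$ and $\|H\|_F\le r$.

Combining this with (A.2) and taking the parts of trace zero, we obtain
$$W-mI_p=-\sum_{i=1}^nh_iU_i+o_P(r).$$
By Lemma A.1 and $m\to1$, it follows that $\|K-I_p\|_F^2/(pa)\to1$ in probability. Here $pa\sim p^2/N$, so (ii) holds in this case too. Every subsequence has a further subsequence covered by Step 2 or Step 3, which completes the proof. □

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Information and Inference 3 (2014) 224–294.

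[2] B. Bhattacharya, Covariance selection and multivariate dependence, Journal of Multivariate Analysis 106 (2012) 212–228.

[3] S. Chaudhuri, M. Drton, T.S. Richardson, Estimation of a covariance matrix with zeros, Biometrika 94 (2007) 199–216.

[4] E.S. Christensen, Statistical properties of I-projections within exponential families, Scandinavian Journal of Statistics 16 (1989) 307–318.

[5] N. El Karoui, High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation, Annals of Statistics 38 (2010) 3487–3566.

[6] N. El Karoui, On the realized risk of high-dimensional Markowitz portfolios, SIAM Journal on Financial Mathematics 4 (2013) 737–783.

[7] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel Journal of Mathematics 50 (1985) 265–289.

[8] G. Kauermann, On a dualization of graphical Gaussian models, Scandinavian Journal of Statistics 23 (1996) 105–116.

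[9] L. Kish, Survey Sampling, Wiley, New York, 1965.

[10] L.C. Lau, A. Ramachandran, Optimal bounds for Tyler's M-estimator for elliptical distributions, arXiv:2510.13751.

[11] S. Lauritzen, P. Zwiernik, Locally associated graphical models and mixed convex exponential families, Annals of Statistics 50 (2022) 3009–3038.

[12] E.S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.

[13] A. Shapiro, M.W. Browne, Analysis of covariance structures under elliptical distributions, Journal of the American Statistical Association 82 (1987) 1092–1097.

[14] J.W. Silverstein, Z.D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, Journal of Multivariate Analysis 54 (1995) 175–192.

[15] J.A. Soloff, A. Guntuboyina, M.I. Jordan, Covariance estimation with nonnegative partial correlations, arXiv:2007.15252.

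[16] I. Soloveychik, A. Wiesel, Tyler's covariance matrix estimator in elliptical models with convex structure, IEEE Transactions on Signal Processing 62 (2014) 5251–5259.

[17] B. Sturmfels, S. Timme, P. Zwiernik, Estimating linear covariance models with numerical nonlinear algebra, Algebraic Statistics 11 (2020) 31–52.

[18] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, Proceedings of Machine Learning Research 40 (2015) 1683–1709.

[19] J.A. Tropp, An introduction to matrix concentration inequalities, Foundations and Trends in Machine Learning 8 (2015) 1–230.

[20] D.E. Tyler, A distribution-free M-estimator of multivariate scatter, Annals of Statistics 15 (1987) 234–251.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[22] P. Zwiernik, Entropic covariance models, arXiv:2306.03590.
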